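# Near-Optimal Liquidity for Every Pair in Constrained Credit Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A credit network can sometimes settle more payments by refusing a few. Ramseyer, Goel and Mazières showed that borrowing limits on individual agents hold the steady-state failure probability of every pair to about $2/h$, where $h$ is the edge expansion of the network. No constraint can push this probability below $1/(\lambda+1)$, where $\lambda$ is the minimum cut between the pair. However, $\lambda$ can be far larger than $h$.

We work in the same model, with integer capacities, unit payments, and symmetric transaction rates, which we take to be positive. We prove that every connected network on $n$ agents has a single deterministic constraint on net balances under which every pair has failure probability
$$O\left(\frac{(1+\log\min\{n,\lambda/h\})^{3/2}}{\lambda}\right).$$
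This is always $O(1/h)$, and for every pair it is within a factor $O(\log^{3/2}n)$ of the best possible. A family of trees shows that the bound, including the exponent $3/2$, is tight in the worst case. The constraint is a general predicate rather than a list of per-agent limits. We prove that it exists, but not that it can be evaluated efficiently.

## 1 Introduction

Two people who trade often need not settle every purchase. They can lock up a deposit once and record how much of it belongs to each of them. Strangers can then pay each other through a chain of such arrangements, provided that nobody along the chain has run out. Payment channel networks such as Lightning work this way. Deposits are costly, so a designer wants to know how many payments a given set of deposits can carry.

The *credit network* model makes this question precise. Dandekar et al. [7] let random pairs of agents attempt unit payments, and defined *liquidity* as the long-run probability of success. Goel et al. [10] proved that the average liquidity inside a subgraph of edge expansion $h$ is at least $1-2/h$. Goel and Ramseyer [11] extended the model to payments of continuous size, and Pickhardt [16] studied the polytope of feasible balances through its cuts.

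Ramseyer, Goel and Mazières [18] added *constraints*. A predicate on the agents' net balances declares some states forbidden, and any payment leading to a forbidden state is refused. They showed that every such predicate preserves the basic structure of the model. Their main liquidity theorem confines each agent's balance to a window of width $\lfloor h\rfloor$. Under mild parity conditions the network then behaves like a star, and every pair fails with probability at most $2/\lfloor h\rfloor$. We know of no later improvement of this guarantee for constrained networks on general graphs.

The guarantee is optimal, up to a constant, for pairs whose minimum cut is comparable to $h$. For other pairs it can be weak. Consider a path of $n$ agents in which every edge has capacity $c$. Any one pair, given the network to itself, could achieve failure probability $1/(c+1)$. But $h$ is about $2c/n$, so the guarantee says nothing until $c$ exceeds $n$. Dropping all constraints does not help, since the two ends then have liquidity $(c/(c+1))^{n-1}$.

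In this paper, we show that all pairs can share a network while each loses only a polylogarithmic factor. Let $\lambda(u,v)$ be the minimum cut between $u$ and $v$. For every connected network with unit payments and positive symmetric rates, Theorem 4.1 gives one predicate under which all pairs satisfy
$$\frac{1}{\lambda(u,v)+1}\;\le\;\mathrm{fail}(u,v)\;\le\;C\,\frac{\big(1+\log_2\min\{n,\lambda(u,v)/h\}\big)^{3/2}}{\lambda(u,v)},$$
where $C$ is an absolute constant. There are three things to note.

1. The upper bound is at most $2C/h$. It therefore recovers the liquidity bound of [18] up to a constant, and improves it by an unbounded factor as $\lambda(u,v)/h$ grows. On the path, $O(n/c)$ becomes $O(\log^{3/2}n/c)$.
2. A bottleneck elsewhere in the network, however severe, costs a pair at most a factor $O(\log^{3/2}n)$.
3. The bound is sharp. For all positive integer values of $\lambda$ and $\lambda/h$, there is a tree on which every predicate leaves some pair failing at this order, or with constant probability (Theorem 4.3).

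We pay for this with simplicity. Our predicate belongs to the general class introduced in [18], but it is not a set of node constraints, and our proof is an existence proof with a large constant.

Section 3 builds the predicate from several known tools. As in Räcke's work on oblivious routing [17], duality reduces the design of an auxiliary network to a problem about metrics. We solve that problem by reweighting the random partitions of [4, 9]. We average the resulting networks with an eigenvalue inequality of Brascamp and Lieb [3]. Eigenvalue convexity and nearly translation-invariant densities were used in a similar way for vector balancing by Guo, Fang and Lu [12]; see also Ercan [8]. Last, a gluing argument turns guarantees for an average pair into one set of states that serves every pair.

Section 4 derives the liquidity bounds. The lower bound there adapts recent work on differentially private counting [2, 13]. Section 5 restates the results in terms of escrow.

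## 2 The Credit Network Model

A *credit network* is a connected loopless multigraph $G=(V,E)$ with $n\ge2$ vertices. A channel of integer capacity $c$ is represented by $c$ parallel edges. A *configuration* orients each edge away from the agent who currently owns that unit. The *score vector* $S\in\mathbb Z^V$ of a configuration lists the outdegrees.

A payment from $u$ to $v$ reverses a directed path from $u$ to $v$. Whichever path is used, the score vector changes by
$$a_{uv}=\mathbf 1_v-\mathbf 1_u .$$
Conversely, suppose $S$ and $S+a_{uv}$ are both score vectors. The edges on which two corresponding configurations differ form a unit flow from $u$ to $v$ in the first one, so the payment is possible. We may therefore take score vectors as the states of the network. They correspond to the cycle-equivalence classes of [7, 18].

For $A\subseteq V$, let $\delta(A)$ be the set of edges with exactly one end in $A$, and let $\partial(A)=|\delta(A)|$. The edge expansion and the pairwise minimum cuts are
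$$h=\min_{0<|A|\le n/2}\frac{\partial(A)}{|A|},\qquad \lambda(u,v)=\min_{A:\;u\in A,\;v\notin A}\partial(A).$$
Note that $\lambda(u,v)\ge h$. Our target failure probability is
$$\epsilon_{uv}=\frac{g(\lambda(u,v)/h)^{3/2}}{\lambda(u,v)},\qquad\text{where}\quad g(x)=1+\log_2\min\{n,\max\{1,x\}\}.$$
All constants, including those implied by $O(\cdot)$, are absolute.

### 2.1 Predicates and Liquidity

A *well-formed predicate* [18] is a Boolean function of the score vector. We identify it with the nonempty set $\Omega$ of states that it allows. Call $\Omega$ *connected* if any allowed state can be reached from any other by unit payments that stay in $\Omega$.

The network starts in an allowed state. At each step a random ordered pair $(u,v)$ attempts a unit payment, which succeeds exactly when $S+a_{uv}\in\Omega$. Throughout, every pair has positive probability, and $(u,v)$ is as likely as $(v,u)$. The transition matrix is then symmetric, so for connected $\Omega$ the unique stationary distribution is uniform. A disconnected predicate behaves like the component containing the starting state.

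**Definition 2.1 (Failure Probability).** For a finite set $T\subset\mathbb Z^V$, let $b_{uv}(T)=|\{x\in T:x+a_{uv}\notin T\}|$. The *failure probability* under a connected predicate $\Omega$ is
$$\mathrm{fail}_\Omega(u,v)=b_{uv}(\Omega)/|\Omega|,$$
and the liquidity is $1-\mathrm{fail}_\Omega(u,v)$.

The number $b_{uv}(T)$ counts the maximal runs $x,x+a_{uv},x+2a_{uv},\dots$ in $T$. In particular it is symmetric in $u$ and $v$, so from now on each pair is listed in only one order.

**Lemma 2.2.** Every connected predicate has $\mathrm{fail}_\Omega(u,v)\ge 1/(\lambda(u,v)+1)$.

*Proof.* Let $A$ be a minimum cut containing $u$ but not $v$. The total score of $A$ takes at most $\partial(A)+1$ values, and it drops by one at each step of a run. So each run has at most $\lambda(u,v)+1$ states. ∎

## 3 Constructing Constraints

We seek a connected set of states that changes little when translated by any $a_{uv}$. We first find room for such a set, and then fill that room.

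### 3.1 A Balanced Configuration

Let $W=\{x\in\mathbb R^V:\sum_v x_v=0\}$. For an edge $e$ directed from $u$ to $v$, write $a_e=a_{uv}$. The set
$$Z=\Big\{\sum_{e\in E}f_ea_e:\ |f_e|\le1\text{ for all }e\Big\}$$
is a symmetric convex body in $W$, and does not depend on the directions chosen.

**Lemma 3.1.** There is a score vector $S^0$ such that $S^0+x$ is a score vector for every integer point $x\in Z/6$.

*Proof.* Seymour's theorem [19] states that every bridgeless multigraph has an orientation carrying a circulation $\phi$ with values in $\{1,\dots,5\}$. Apply it to $G$ with its bridges removed. Orient the bridges arbitrarily and set $\phi=0$ on them. Let $S^0$ be the resulting score vector. The score vectors of $G$ are exactly the vectors $S^0+\sum_e y_ea_e$ with $y\in\{0,1\}^E$.

Let $x=\sum_e f_ea_e$ be integral, with $|f_e|\le1/6$. On a bridge, $f_e$ is, up to sign, the sum of $x$ over one side. It is therefore an integer, and so it is zero. Hence $y=f+\phi/6$ lies in $[0,1]^E$ and satisfies $\sum_e y_ea_e=x$. By integrality of network flows, there is also such a $y$ in $\{0,1\}^E$. ∎

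### 3.2 Overlay Networks

Long routes hurt liquidity, because any edge along the way may be exhausted. We therefore compare $G$ with imaginary networks that have short routes.

An *overlay* assigns a real capacity $\kappa_{xy}\ge0$ to each pair of agents. The pairs of positive capacity are called *links*, and must form a connected graph on $V$. We measure the quality of a route by
$$R_\kappa(u,v)=\min_{P}\sum_{xy\in P}\kappa_{xy}^{-2},$$
where $P$ ranges over paths of links from $u$ to $v$.

For $A\subseteq V$, let $d_A(x,y)=|\mathbf 1_A(x)-\mathbf 1_A(y)|$. A *cut metric* is a nonnegative combination $d$ of the $d_A$ that is positive on distinct vertices. Write $d_e$ for the distance between the ends of an edge $e$, and set
$$\mathrm{cost}_d(G)=\sum_{e\in E}d_e,\qquad \mathrm{cost}_d(\kappa)=\sum_{xy}\kappa_{xy}\,d(x,y).$$

**Lemma 3.2.** For every cut metric $d$ there is a random overlay $\kappa$ such that $\mathbb E\,\mathrm{cost}_d(\kappa)=O(\mathrm{cost}_d(G))$, and $\mathbb E\,R_\kappa(u,v)=O(\epsilon_{uv}^2)$ for every pair.

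*Proof.* See Appendix A. ∎

By duality, some average of such overlays fits inside a constant multiple of $G$ across every cut. Averaging spreads capacity over many thin links and can ruin $R_\kappa$. However, $R_\kappa$ bounds a Dirichlet eigenvalue, and that eigenvalue does survive averaging.

To state the outcome, for a probability density $\mu$ on $W$ let
$$\mathrm{TV}_{uv}(\mu)=\int_W\big(\mu(x)-\mu(x+a_{uv})\big)_+\,dx .$$
This is the continuous analogue of the failure probability.

**Lemma 3.3.** There is a constant $C_0$ with the following property. For every probability vector $p$ on pairs, some density $\mu$ vanishing outside $Z/108$ satisfies
$$\sum_{uv}p_{uv}\,\mathrm{TV}_{uv}(\mu)/\epsilon_{uv}\le C_0.$$

*Proof.* See Appendix B. ∎

### 3.3 From an Average Pair to Every Pair

A predicate can only produce a uniform distribution on a connected set of integer points. A suitable level set of $\mu$ gives such a set, but it is good only on average over $p$. The next lemma glues together translates of many such sets, chosen for different $p$.

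**Lemma 3.4.** Let $K\subset W$ be a symmetric convex body. Let $\mathcal J$ be a nonempty set of pairs, and for each $j\in\mathcal J$ suppose $a_j\in2K$ and let $\tau_j>0$. Suppose that for every probability vector $p$ on $\mathcal J$, some density $\mu$ vanishing outside $K$ has $\sum_jp_j\mathrm{TV}_j(\mu)/\tau_j\le1$.

Then there is a nonempty set $\Omega\subseteq\mathbb Z^V\cap18K$, connected under the moves $\pm a_j$ for $j\in\mathcal J$, such that
$$b_j(\Omega)\le72\,\tau_j|\Omega|\qquad\text{for every }j\in\mathcal J.$$

*Proof.* See Appendix C. ∎

## 4 Liquidity Analysis

All results in this section assume the model of Section 2: a connected network, integer capacities, unit payments, and positive symmetric rates.

### 4.1 General Graphs

**Theorem 4.1.** There is a constant $C$ such that every credit network has a connected well-formed predicate $\Omega$ under which, for all distinct $u,v$,
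$$\mathrm{fail}_\Omega(u,v)\le C\epsilon_{uv}=C\,\frac{\big(1+\log_2\min\{n,\lambda(u,v)/h\}\big)^{3/2}}{\lambda(u,v)}.$$

*Proof.* Let $\mathcal J$ consist of the pairs with $\lambda(u,v)\ge54$. Since $\epsilon_{uv}\ge1/\lambda(u,v)$, the claim is trivial for all other pairs once $C\ge54$. If $\mathcal J$ is empty, allow a single state.

Otherwise, let $K=Z/108$. By Menger's theorem $\lambda(u,v)\,a_{uv}\in Z$, so $a_j\in2K$ for all $j\in\mathcal J$. Lemma 3.3 supplies the hypothesis of Lemma 3.4 with $\tau_j=C_0\epsilon_j$. We obtain a connected set $\Omega'$ of integer points in $18K=Z/6$ with $b_j(\Omega')\le72C_0\epsilon_j|\Omega'|$ for all $j\in\mathcal J$. By Lemma 3.1, $\Omega=S^0+\Omega'$ consists of score vectors. It is the required predicate. ∎

By Lemma 2.2, even a predicate designed for one pair alone could lower that pair's failure probability by at most a factor $O(\log^{3/2}n)$.

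### 4.2 Expanders and Communities

Since $g(x)^{3/2}\le2x$ for $x\ge1$, we always have $\epsilon_{uv}\le2/h$. Theorem 4.1 thus gives every pair liquidity $1-O(1/h)$, as in [18].

A poorly expanding network may still contain communities that expand well. Without constraints, [10] bounds the average liquidity inside such a community. With constraints, we can serve every pair in many communities at once, while keeping the guarantee for everyone else.

**Theorem 4.2.** Let $G_1,\dots,G_k$ be edge-disjoint connected subgraphs of $G$, each with at least two vertices. Let $\epsilon^{(i)}_{uv}$ denote $\epsilon_{uv}$ computed within $G_i$. There is a connected well-formed predicate $\Omega$ on $G$ with $\mathrm{fail}_\Omega(u,v)=O(\epsilon_{uv})$ for all pairs, and
$$\mathrm{fail}_\Omega(u,v)=O\big(\epsilon^{(i)}_{uv}\big)=O\big(1/h(G_i)\big)$$
for every $i$ and every pair in $G_i$.

*Proof.* Let $\epsilon'_{uv}$ be the minimum of $\epsilon_{uv}$ and all those $\epsilon^{(i)}_{uv}$ that are defined. A cut metric on $V$ restricts to a cut metric on each $G_i$. Apply Lemma 3.2 to $G$ and to each $G_i$, and add the overlays.

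The expected cost is $O(\mathrm{cost}_d(G))$, because the $G_i$ are edge-disjoint. Adding capacity cannot increase $R_\kappa$. So Lemma 3.2 holds with $\epsilon'$ in place of $\epsilon$. The proofs of Lemma 3.3 and Theorem 4.1 use no property of $\epsilon$ other than Lemma 3.2 and the inequality $\epsilon_{uv}\ge1/\lambda(u,v)$. That inequality also holds for $\epsilon'$, since minimum cuts are no larger in a subgraph. ∎

### 4.3 Trees

The logarithmic factor is necessary even on very simple networks. For integers $m\ge2$ and $N,c\ge1$, let $G_{m,N,c}$ consist of $m$ paths, called *legs*, joined at a common center. Each leg has $N$ channels of capacity $c$.

Every pair has $\lambda(u,v)=c$. Also $h=c/N$. Indeed, the side $A$ of a cut that avoids the center meets at least $|A|/N$ legs, so $\partial(A)\ge c|A|/N$, and a single leg attains this ratio. Hence $\epsilon_{uv}=(1+\log_2N)^{3/2}/c$ for every pair.

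**Theorem 4.3.** There is a constant $c_0>0$ such that every connected well-formed predicate $\Omega$ on $G_{m,N,c}$ has
$$\max_{u\ne v}\mathrm{fail}_\Omega(u,v)\ge c_0\min\left\{1,\frac{(1+\log_2N)^{3/2}}{c}\right\}.$$

*Proof.* See Appendix D. ∎

Taking $m=2$ gives a path. On it, the best achievable worst-pair failure probability is $\Theta(\min\{1,\log^{3/2}n/c\})$.

## 5 Cryptocurrency Applications and Future Work

In a payment channel network, capacity is escrowed capital. Suppose a designer specifies a tolerable failure probability $\tau_{uv}\in(0,1/2]$ for some pairs. By Lemma 2.2, any network that meets these targets must satisfy
$$\lambda(u,v)\ge1/\tau_{uv}-1\qquad\text{for each specified pair.}\tag{1}$$
These conditions ignore all interference between pairs. They are nevertheless nearly sufficient.

**Corollary 5.1.** If a connected network satisfies (1), then after all capacities are multiplied by an integer $M=O(\log^{3/2}n)$, some predicate meets every target. In the worst case, this order of $M$ is necessary.

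*Proof.* By (1), $\lambda(u,v)\ge1/(2\tau_{uv})$. After scaling, Theorem 4.1 gives failure probability at most $2C(1+\log_2n)^{3/2}\tau_{uv}/M$. For necessity, take $G_{2,N,c}$ with $c>1/c_0$ and all targets equal to $1/(c+1)$. Theorem 4.3, applied to $G_{2,N,Mc}$, forces $M\ge c_0(1+\log_2N)^{3/2}$. ∎

No new channels are needed, since the overlays appear only in the analysis.

### 5.1 Future Work

Our predicate may depend on every agent's balance, and we have no short description of it. It would be useful to know whether a polynomial number of group borrowing limits can achieve the same bound. We also do not bound the time that the constrained network takes to approach its steady state.

Theorem 4.2 needs no monotonicity assumption, but it does not settle the conjecture in [18] about replacing a community by a constrained star. Asymmetric transaction rates are also outside our analysis.

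## 6 Conclusion

With unit payments and positive symmetric rates, the liquidity that constraints can give to all pairs at once is governed by the pairwise minimum cuts. In the failure bound, edge expansion enters only through the factor $(1+\log_2\min\{n,\lambda/h\})^{3/2}$. That factor suffices on every connected network, and is necessary on some trees.

# Appendix

## A Proof of Lemma 3.2

Write $B(x,r)=\{z\in V:d(x,z)\le r\}$. We build the overlay by adding links. Loops are discarded, and parallel links are merged by adding their capacities.

A payment will climb a random hierarchy from both ends. Either the two ends meet, or they reach neighborhoods large enough to afford a direct link to a hub.

### A.1 Gateways

Let the hub $o$ be a vertex minimizing $\sum_zd(z,o)$. For a set $A$ with $|A|\le n/2$,
$$\frac hn\sum_{y\in V}\sum_{z\in V}d_A(y,z)\le2h|A|\le2\,\partial(A).$$
Since $d$ is a nonnegative combination of such $d_A$, it follows that
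$$h\sum_zd(z,o)\le2\,\mathrm{cost}_d(G).\tag{2}$$

For each integer $s$ with $1\le2^s\le n$, we form a density net in the style of [5]. Let $\rho_s(x)$ be the least radius at which the ball around $x$ has at least $2^s$ vertices. Scan the balls $B(x,\rho_s(x))$ in order of increasing radius, and keep each one that is disjoint from those already kept.

In each kept ball, call a vertex nearest to $o$ a *gateway of level $s$*. Link it to $o$ with capacity
$$\eta_s=h\,2^s/(s+1)^{3/2}.$$
We record four facts.

- The kept balls of level $s$ are disjoint and have at least $2^s$ vertices each. By (2), all gateway links together cost at most $\sum_s(s+1)^{-3/2}\,h\sum_zd(z,o)\le6\,\mathrm{cost}_d(G)$.
- Every $x$ is within $3\rho_s(x)$ of a gateway of level $s$, since its ball meets a kept ball of no larger radius.
- Every vertex is a gateway of level $0$, so the overlay is connected.
- If $s'\ge s$, then $\eta_{s'}\ge\eta_s/2$.

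### A.2 Edge Weights

Following Nagamochi and Ibaraki [14], partition $E$ into forests $F_1,F_2,\dots$, where $F_i$ is a maximal forest among the edges not used earlier. The *index* $\sigma_e$ of an edge is the number of its forest. Indices have two properties.

**(F1)** If $\partial(A)\ge k$ for an integer $k$, then $\delta(A)$ contains at least $k$ edges of index at most $k$. This is clear if no edge of $\delta(A)$ has larger index. If one does, its ends are connected in each of $F_1,\dots,F_k$, so each of these forests crosses the cut.

**(F2)** For real $t\ge0$ and $B\subseteq V$, at most $t|B|$ edges of index at most $t$ have both ends in $B$.

Let $D_e=g(\sigma_e/h)$, and define
$$\omega(e,k)=\frac{D_e^{1/4}}{(D_e+g(k))^{5/4}}.$$
This weight is nonincreasing in $k$. On the block $2^{t-1}\le k<2^t$, with $k\le n$, we have $g(k)\ge t$ and $\sum1/k\le1$. Therefore
$$\sum_{k=1}^n\frac{\omega(e,k)}k\le D_e^{1/4}\sum_{t\ge1}(D_e+t)^{-5/4}\le4.\tag{3}$$

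### A.3 Step Links and Exit Links

As in [4, 9], choose a uniformly random order on $V$ and, independently, a uniform $U\in[0,1)$. For each *scale* $j\in\mathbb Z$, let $r_j=2^{j+U}$. The *label* $\ell_j(w)$ is the first vertex of $B(w,r_j)$ in the random order. Let $\mathcal P_j$ be the partition of $V$ according to the pair $(\ell_j,\ell_{j+1})$.

For an edge $e$ with ends $y,z$, let $k_e(r)=|B(y,r)\cup B(z,r)|$. Call $e$ *long* at scale $j$ if $d_e>r_j$, and *short* otherwise. Define
$$\omega_j(e)=\begin{cases}1&\text{if }e\text{ is long},\\ \omega(e,k_e(r_{j+1}))&\text{if }e\text{ is short},\end{cases}\qquad q_j(A)=\sum_{e\in\delta(A)}\omega_j(e).$$

For each $j$ and each part $A\in\mathcal P_j$, with labels $(x,x')$, add two links of capacity $q_j(A)$.

- The *step link* joins $x$ to $x'$. Its length is at most $3r_j$.
- The *exit link* joins $x$ to a nearest gateway of level $\lfloor\log_2|B(x,11r_j)|\rfloor$. Its length is at most $33r_j$.

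At all sufficiently small scales both links are loops. At all sufficiently large scales $A=V$ and $q_j(A)=0$. So only finitely many links are added.

### A.4 Cost

The step and exit links together cost at most
$$36\sum_jr_j\sum_{A\in\mathcal P_j}q_j(A)=72\sum_{e\in E}\ \sum_{j:\ \mathcal P_j\text{ separates }e}r_j\,\omega_j(e).$$
Fix an edge $e$ with ends $y,z$. The scales at which $e$ is long contribute at most $2d_e$ to the inner sum.

Let $\chi_j$ be the indicator that $\ell_j(y)\ne\ell_j(z)$. If $\mathcal P_j$ separates $e$, then $\chi_j+\chi_{j+1}\ge1$. Since $\omega(e,k_e(r))$ is nonincreasing in $r$, the scales at which $e$ is short contribute at most
$$\tfrac32\sum_jr_j\,\omega(e,k_e(r_j))\,\chi_j.$$
The two labels differ exactly when the first vertex in the union of the two balls lies in only one of them. Averaging over the order and over $U$, the last expression has expectation
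$$\frac3{2\ln2}\int_0^\infty\frac{\omega(e,k_e(r))}{k_e(r)}\,\big|B(y,r)\,\triangle\,B(z,r)\big|\,dr.$$

List the vertices by distance to $\{y,z\}$. The $i$th vertex lies in the symmetric difference for an interval of radii of length at most $d_e$, and on that interval $k_e(r)\ge i$. By (3), the integral is at most $4d_e$. Summing over $e$ and including the gateway links gives $\mathbb E\,\mathrm{cost}_d(\kappa)=O(\mathrm{cost}_d(G))$.

### A.5 Routes

Fix distinct $u,v$, and put
$$\lambda=\lambda(u,v),\qquad L=\min\{n,\lambda/h\},\qquad D=g(\lambda/h)=1+\log_2L.$$
We construct a walk from $u$ to $v$ along which the expected sum of inverse squared capacities is $O(D^3/\lambda^2)$. This suffices, since the walk contains a path and $\epsilon_{uv}^2=D^3/\lambda^2$.

**Capacities.** Let $w\in\{u,v\}$, and write $m_j=|B(w,5r_j)|$. Suppose that $\ell_j(u)\ne\ell_j(v)$ and $m_j\le L$. We claim that the part $A\in\mathcal P_j$ containing $w$ satisfies
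$$q_j(A)\ge\frac\lambda2\cdot\frac{g\big(L/(2m_j)\big)^{1/4}}{(2D)^{5/4}}.\tag{4}$$

The part $A$ separates $u$ from $v$. By (F1), $\delta(A)$ has at least $\lambda$ edges of index at most $\lambda$. Also $A\subseteq B(w,2r_j)$. So every short edge of $\delta(A)$ has both ends in $B(w,3r_j)$, and satisfies $k_e(r_{j+1})\le m_j\le L$.

From those edges of index at most $\lambda$, discard the short ones of index at most $\lambda/(2m_j)$. By (F2), at least $\lambda/2$ edges remain. Each remaining short edge has
$$g\big(L/(2m_j)\big)\le D_e\le D\qquad\text{and}\qquad g(k_e(r_{j+1}))\le D.$$
Its weight is therefore at least the second factor in (4). Each long edge has weight $1$, which is larger still. This proves (4).

**The walk.** Let $J$ be the least scale with $\ell_J(u)=\ell_J(v)$. For $w\in\{u,v\}$, let $j_w$ be the largest scale with $|B(w,5r_j)|\le L$, taking $j_w=\infty$ when $L=n$. At small scales $\ell_j(w)=w$, so step links lead from $w$ through its successive labels.

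If $\min\{j_u,j_v\}\ge J-1$, follow step links from both ends to the common label at scale $J$.

Otherwise $L<n$, and so $hL=\lambda$. For each $w\in\{u,v\}$, put $i=\min\{j_w,J-1\}$. Follow step links from $w$ to $x=\ell_i(w)$. Then take the exit link of the part of $\mathcal P_i$ containing $w$, followed by the gateway link to $o$.

In this second case, $|B(w,10r_i)|>L$. When $i=j_w$, this follows from the maximality of $j_w$. When $i=J-1<j_w$, the other endpoint $w'$ has $j_{w'}<i$. Then $|B(w',5r_i)|>L$ and $d(w,w')\le2r_J=4r_i$, which gives the same conclusion.

It follows that $|B(x,11r_i)|>L$. So the gateway has level at least $s=\lfloor\log_2L\rfloor$, and its link has capacity at least $\eta_s/2\ge\lambda/(4D^{3/2})$.

In both cases, (4) applies to every step link and exit link used. The exit and gateway links, at most four in all, therefore contribute $O(D^3/\lambda^2)$.

**Counting steps.** Fix $w\in\{u,v\}$ and condition on $U$. For integers $0\le t\le D-1$, let
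$$I_t=\{j:\ L2^{-t-1}<m_j\le L2^{-t}\}.$$
Each $I_t$ is an interval of integers, and together they cover all scales with $m_j\le L$. By (4), a step link used at a scale in $I_t$ contributes
$$O\left(\frac{D^{5/2}}{\lambda^2\sqrt{\max\{1,t\}}}\right).$$

We show that the label of $w$ changes at no more than four scales of $I_t$ in expectation. List the vertices as $z_1,z_2,\dots$ by distance from $w$. Call $i$ a *record* if $z_i$ precedes $z_1,\dots,z_{i-1}$ in the random order. This event has probability $1/i$.

If $\ell_j(w)\ne\ell_{j+1}(w)$, there is a record $i$ with $|B(w,r_j)|<i\le|B(w,r_{j+1})|$. Different scales give different records. For all but at most three $j\in I_t$ we also have $j-3\in I_t$, and then
$$L2^{-t-1}<m_{j-3}\le|B(w,r_j)|<i\le m_j\le L2^{-t}.$$
The expected number of records in this range is at most one, because $\sum_{a<i\le2a}1/i\le1$ for every real $a>0$. This gives the bound of four.

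Steps that do not change the label are loops and contribute nothing. The expected total contribution of the step links is thus
$$O\left(\frac{D^{5/2}}{\lambda^2}\sum_{0\le t\le D-1}\frac1{\sqrt{\max\{1,t\}}}\right)=O\left(\frac{D^3}{\lambda^2}\right).\qquad∎$$

## B Proof of Lemma 3.3

Averaging $p$ with the uniform vector costs a factor of two, so assume every $p_{uv}$ is positive. For a convex body $K\subset W$, define
$$\mathcal E(K)=\inf_\psi\ \sum_{uv}\frac{p_{uv}}{\epsilon_{uv}^2}\,\|\nabla_{a_{uv}}\psi\|_2^2.$$
Here $\nabla_a$ is the derivative along $a$, and $\psi$ ranges over functions in $H^1(W)$ that vanish outside $K$ and have $\|\psi\|_2=1$. The quantity $\mathcal E$ is nonincreasing under inclusion, and $\mathcal E(tK)=t^{-2}\mathcal E(K)$.

The vectors $a_{uv}$ span $W$. So after a linear change of coordinates that does not depend on $K$, $\mathcal E(K)$ is the first Dirichlet eigenvalue of the Laplacian on the interior of $K$. Brascamp and Lieb [3] proved that this eigenvalue is convex under Minkowski combinations (see also [6]). That is, for convex bodies $K_0,K_1$ and $t\in[0,1]$,
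$$\mathcal E\big((1-t)K_0+tK_1\big)\le(1-t)\,\mathcal E(K_0)+t\,\mathcal E(K_1).\tag{5}$$

**One overlay.** For an overlay $\kappa$, let $Z(\kappa)=\{\sum_lf_la_l:|f_l|\le\kappa_l\}$, where $l$ ranges over the links. We claim that
$$\mathcal E(Z(\kappa))\le\frac{\pi^2}4\sum_{uv}p_{uv}\frac{R_\kappa(u,v)}{\epsilon_{uv}^2}.\tag{6}$$

Define
$$\Psi(f)=\prod_l\kappa_l^{-1/2}\cos\frac{\pi f_l}{2\kappa_l}$$
on the box $|f_l|\le\kappa_l$, and $\Psi=0$ outside it. Then $\|\Psi\|_2=1$. For every vector $\theta$, the mixed terms in $\|\nabla_\theta\Psi\|_2^2$ vanish by parity, so
$$\|\nabla_\theta\Psi\|_2^2=\frac{\pi^2}4\sum_l\theta_l^2/\kappa_l^2.$$

Let $\psi^2$ be the density of $\sum_lf_la_l$ when $f$ has density $\Psi^2$. It vanishes outside $Z(\kappa)$. With Lebesgue measure on the fibers suitably normalized, $\psi(x)$ is the $L^2$ norm of $\Psi$ on the fiber over $x$.

Let $\theta$ be the signed indicator of a path attaining $R_\kappa(u,v)$, so that $\sum_l\theta_la_l=a_{uv}$. The triangle inequality on each fiber gives
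$$\|\psi(\cdot+ta_{uv})-\psi\|_2\le\|\Psi(\cdot+t\theta)-\Psi\|_2\le|t|\,\frac\pi2\sqrt{R_\kappa(u,v)}.$$
Hence $\psi\in H^1(W)$, and (6) follows.

**Averaging overlays.** By Lemma 3.2, inequality (6) and Markov's inequality, there is a constant $C_1$ such that for every cut metric $d$, some overlay satisfies both
$$\mathrm{cost}_d(\kappa)\le C_1\,\mathrm{cost}_d(G)\qquad\text{and}\qquad\mathcal E(Z(\kappa))\le C_1.\tag{7}$$
Let $\mathcal H$ be the set of overlays with $\mathcal E(Z(\kappa))\le C_1$. Since $Z((1-t)\kappa+t\kappa')=(1-t)Z(\kappa)+tZ(\kappa')$, inequality (5) shows that $\mathcal H$ is convex.

Write $\partial_\kappa(A)$ for the total capacity of the links leaving $A$. We claim that some $\kappa\in\mathcal H$ has $\partial_\kappa(A)<(C_1+1)\partial(A)$ for all nonempty proper $A\subset V$.

Suppose not. Then the convex set of vectors $(\partial_\kappa(A)/\partial(A))_A$, for $\kappa\in\mathcal H$, misses the open convex set where all coordinates are below $C_1+1$. A separating hyperplane gives a probability vector $\alpha$ with
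$$\sum_A\alpha_A\frac{\partial_\kappa(A)}{\partial(A)}\ge C_1+1\qquad\text{for all }\kappa\in\mathcal H.$$
For $\gamma>0$, consider the cut metric $d=\sum_A(\alpha_A+\gamma)\,d_A/\partial(A)$. It has $\mathrm{cost}_d(G)\le1+\gamma2^n$, while $\mathrm{cost}_d(\kappa)\ge C_1+1$ for all $\kappa\in\mathcal H$. For small $\gamma$ this contradicts (7), which proves the claim.

The support function of $Z(\kappa)$ at $y$ is
$$\sum_{uv}\kappa_{uv}|y_u-y_v|=\int_{\mathbb R}\partial_\kappa(\{v:y_v>t\})\,dt,$$
and the same formula holds for $Z$ with $\partial$. So the overlay just found has $Z(\kappa)\subseteq(C_1+1)Z$. Therefore $\mathcal E(Z/108)\le108^2(C_1+1)^2C_1$.

**The density.** Choose $\psi$ within a factor of two of the infimum for $Z/108$, and let $\mu=\psi^2$. By Cauchy–Schwarz,
$$\mathrm{TV}_{uv}(\mu)=\tfrac12\|\psi^2-\psi^2(\cdot+a_{uv})\|_1\le\|\psi-\psi(\cdot+a_{uv})\|_2\le\|\nabla_{a_{uv}}\psi\|_2.$$
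A second application gives
$$\sum_{uv}p_{uv}\mathrm{TV}_{uv}(\mu)/\epsilon_{uv}\le\sqrt{2\,\mathcal E(Z/108)}=O(1).\qquad∎$$

## C Proof of Lemma 3.4

In this appendix, connectivity refers to the moves $\pm a_j$ for $j\in\mathcal J$. Let $\Lambda=\mathbb Z^V\cap W$, and let $Q$ be the component of $0$ in $\Lambda\cap2K$.

**Tiles.** We first show that for every $p$ there is a connected set $T$, with $0\in T\subseteq Q$, such that
$$\sum_jp_j\,b_j(T)/\tau_j\le|T|.\tag{8}$$
We call such a set a *tile for $p$*.

Take the density $\mu$ given by the hypothesis, and let $T_{y,t}=\{x\in\Lambda:\mu(x+y)>t\}$. Integrate over $t>0$ and over $y$ in a fundamental domain of $\Lambda$. This gives
$$\iint|T_{y,t}|\,dt\,dy=1,\qquad\iint b_j(T_{y,t})\,dt\,dy=\mathrm{TV}_j(\mu).$$
So some nonempty $T_{y,t}$ satisfies (8). Both sides of (8) are additive over components, so some component satisfies it too. Translate that component to contain $0$. It then lies in $K-K=2K$, and hence in $Q$.

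**Room for many tiles.** Let $m$ be the dimension of the span of the $a_j$, and let $N=|\mathcal J|$. The pairs in $\mathcal J$ involve at most $2m$ vertices, so $N\le2m^2$. The set $Q$ has affine dimension $m$, because it lies in this span and contains $0$ and every $a_j$.

Freiman's lemma [20, Lemma 5.13] states that a finite set $X$ of affine dimension $m$ has
$$|X+X|\ge(m+1)|X|-m(m+1)/2.$$
Since $|X|\ge m+1$, the right side is at least $(m+2)|X|/2$. Let $Q_8$ be the sum of eight copies of $Q$. It is connected, contains $0$, and lies in $16K$. Three applications of Freiman's lemma give
$$|Q_8|\ge(m+2)^3|Q|/8.\tag{9}$$

**Placing a tile.** We grow $\Omega$ from the empty set by adding translates of tiles with limited overlap, in the spirit of quasi-tilings [15]. The first tile is placed without translation. We stop as soon as $|\Omega|\ge|Q_8|/2$.

Suppose $\Omega$ is connected, contains $0$, and has fewer than $|Q_8|/2$ points. Let $T$ be any tile. Since
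$$\sum_{z\in Q_8}|(T+z)\cap\Omega|\le|T||\Omega|,$$
some $z\in Q_8$ has $|(T+z)\cap\Omega|\le|T|/2$. Walk from $0$ to such a point within $Q_8$, and stop at the first $z$ with this property.

If $z=0$, then $T+z$ meets $\Omega$ at $0$. Otherwise the previous translate meets $\Omega$, so $T+z$ has a point one move away from $\Omega$. In either case $\Omega\cup(T+z)$ is connected, lies in $18K$, and has at least $|T|/2$ new points.

**Choosing the tiles.** We use multiplicative weights [1]. Let $y_j$ be the sum of $b_j(T)/\tau_j$ over the tiles placed so far. Since $b_j$ is translation invariant and subadditive under unions, $b_j(\Omega)\le\tau_jy_j$. Put
$$M=2N|Q|,\qquad\Phi=\sum_je^{y_j/M},\qquad p_j=e^{y_j/M}/\Phi.$$

Take the next tile $T$ to be a tile for the probability vector with entries $(p_j+1/N)/2$. By (8), the increments $x_j=b_j(T)/\tau_j$ satisfy
$$\sum_jp_jx_j\le2|T|\qquad\text{and}\qquad x_j\le2N|T|\le M.$$
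Since $e^x\le1+2x$ on $[0,1]$, placing $T$ multiplies $\Phi$ by at most $e^{4|T|/M}$.

Initially $\Phi=N$, and the sizes of the placed tiles sum to at most $2|\Omega|$. So when the process stops,
$$y_j\le M\ln N+8|\Omega|\qquad\text{for every }j.$$
Finally, using $\ln(2m^2)\le m+2$, then (9), and then the stopping rule,
$$M\ln N\le4m^2\ln(2m^2)\,|Q|\le4(m+2)^3|Q|\le32|Q_8|\le64|\Omega|.$$
Hence $b_j(\Omega)\le72\,\tau_j|\Omega|$. ∎

## D Proof of Theorem 4.3

The balances along a leg form a bounded random vector whose law changes little when a suffix is shifted. The noise in differentially private counting has the same property, and there the exponent $3/2$ was shown to be necessary in [2]. The test below is a one-sided version of that of Harrison and Leeman [13]. We include the argument to keep the proof self-contained.

**Reduction.** Let $\varphi$ be the largest failure probability, and let $H=\lfloor\log_4N\rfloor$. If $H<384^2$, the theorem follows from Lemma 2.2 for small enough $c_0$. So assume $H\ge384^2$.

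Let $v_0,\dots,v_N$ be one leg, with $v_0$ the center. Draw a state uniformly from $\Omega$. For $1\le i\le4^H$, let $X_i\in[0,c]$ be the number of units that $v_{i-1}$ owns in the channel $v_{i-1}v_i$. This is the total score on the center's side of that channel, minus a constant.

Let $\mathbf s_t$ be the indicator vector of the coordinates $i\ge t$. A payment from $v_N$ to $v_{t-1}$ adds $\mathbf s_t$ to $X$. The failure probability of a pair equals the total variation distance between the uniform distribution on $\Omega$ and its translate. So for every positive integer $k$ and every $t$,
$$d_{\mathrm{TV}}(X,\,X+k\mathbf s_t)\le k\varphi.\tag{10}$$

**Ranges.** Divide $\{1,\dots,4^H\}$ recursively into quarters. For a vector $x$ and an interval $I$, the *range* of $x$ on $I$ is $\max_Ix-\min_Ix$, and the *midrange* is $(\max_Ix+\min_Ix)/2$. Let $\Delta_I(x)$ be the midrange on the third quarter of $I$ minus the midrange on the first.

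Let $\rho$ be the range on $I$, and let $\rho_1,\dots,\rho_4$ be the ranges on its quarters. Then $\rho\ge(\rho_1+\rho_3)/2+|\Delta_I|$ and $\rho\ge(\rho_2+\rho_4)/2$. Averaging the two gives
$$\rho\ge\tfrac14(\rho_1+\rho_2+\rho_3+\rho_4)+\tfrac12|\Delta_I|.$$

Choose $t$ uniformly from $\{1,\dots,4^H\}$, independently of $X$. Let $I_1\supset\dots\supset I_H$ be the intervals of the subdivision that contain $t$ and have more than one element. The last inequality telescopes to
$$\sum_{i=1}^H\mathbb E\,|\Delta_{I_i}(X)|\le2c.\tag{11}$$

**A test for the shift.** Set
$$k=\lceil1536\,c/H^{3/2}\rceil,\qquad\beta=k+4c/H,\qquad\theta=6\beta\sqrt H.$$
These choices, together with $\sqrt H\ge384$, give $2\theta\le kH/16$.

Let $\xi_i$ be $1$ if $t$ lies in the second quarter of $I_i$, $-1$ if it lies in the fourth, and $0$ otherwise. Let $\mathrm{clip}$ denote truncation to $[-\beta,\beta]$, and define
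$$\Gamma(x,t)=\sum_{i=1}^H\xi_i\,\mathrm{clip}(\Delta_{I_i}(x)).$$
For fixed $x$ the summands are martingale differences, so $\mathbb E\,\Gamma(X,t)^2\le H\beta^2/2$. By Chebyshev's inequality,
$$\Pr[\,|\Gamma(X,t)|\ge\theta\,]\le1/72.\tag{12}$$

Now let $Y=\Gamma(X+k\mathbf s_t,t)-\Gamma(X,t)$. The shift raises $\Delta_{I_i}$ by $k$ when $\xi_i=1$, and leaves it unchanged when $\xi_i=-1$. So each level contributes between $0$ and $k$ to $Y$. It contributes exactly $k$ when $\xi_i=1$ and $|\Delta_{I_i}(X)|\le4c/H$.

By (11) and Markov's inequality, the expected number of levels with $|\Delta_{I_i}(X)|\le4c/H$ is at least $H/2$. Since $\xi_i$ is independent of $(X,I_i)$, we get $\mathbb EY\ge kH/8$. As $0\le Y\le kH$, this implies $\Pr[Y\ge kH/16]\ge1/15$. Combining this with (12) and $2\theta\le kH/16$,
$$\Pr[\Gamma(X+k\mathbf s_t,t)\ge\theta]-\Pr[\Gamma(X,t)\ge\theta]\ge\frac1{15}-\frac2{72}>\frac1{30}.$$

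By (10), the left side is at most $k\varphi$. Therefore
$$\varphi\ge\frac1{30k}\ge\frac1{30\,(1+1536\,c/H^{3/2})}.$$
Since $1+\log_2N\le2H+3$, the theorem follows. ∎
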